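# A Short Proof of the Convergence Bound for Decentralized Fictitious Play in Near-Potential Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Aydın, Arefizadeh and Eksin bounded the limiting distance between the empirical frequencies of decentralized fictitious play (DFP) and a single Nash equilibrium. Their theorem concerns games that have finitely many equilibria and are sufficiently close to a potential game, under standard conditions on a time-varying network. We give a short, self-contained proof, which also yields a smaller constant. The idea is to subtract a truncated distance function from the potential. The limit values of the resulting function along the play form an interval. This one fact both excludes the other equilibria and gives the radius, so no excursion of the trajectory has to be analyzed.**

## I. Introduction

In a potential game [1], one function records what every agent gains from a unilateral change of action. Fictitious play (FP), in which agents best respond to the empirical frequencies of past actions, approaches the set of Nash equilibria (NE) of such a game [2]. In a near-potential game the gains are recorded only up to an error $\delta$. Candogan, Ozdaglar and Parrilo [3, Theorem 5.2] showed that if there are finitely many equilibria and $\delta$ is small, then FP approaches a ball of explicit radius around one of them.

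In decentralized fictitious play (DFP), agents estimate the frequencies by exchanging beliefs with their neighbors [4], [5]. Aydın, Arefizadeh and Eksin carried the results of [3] over to DFP in three papers. They proved convergence to a superlevel set of the potential in [6], confinement near one equilibrium in [7], and the explicit radius in [8, Theorem 1]. The last result is our subject.

The proofs known to us have two stages [3], [7], [8]. The first compares potential values near different equilibria to show that only one of them is approached repeatedly. The second bounds the excursions from that equilibrium. In [8], this involves four exit and return times for two nested sets of approximate equilibria, followed by a limit justified through Berge's maximum theorem. An analogue for Markov games [9, Theorem 4.2] is also proved in these two stages.

We replace both stages by one argument. We choose the equilibrium nearest to a limit point of highest potential, and subtract from the potential a truncated distance to that equilibrium. An elementary lemma on limit values then gives the bound (Theorem 1). The theorem of [8] follows by comparing constants (Corollary 1). The proof uses no exit times, no semicontinuity theorem and no convergence rate for the beliefs. Every step is proved below.

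Several ingredients come from earlier work. Lemma 1 is a qualitative form of [5, Proposition 1]. Lemma 2 is the computation of [2], as adapted in [3], [6]. Lemma 3 is a level-crossing argument of a kind familiar in stochastic approximation [10], and a close continuous-time relative is [11, Lemma 4]. Ranking equilibria by potential and weighing potential gained against distance traveled are ideas of [3]. Perturbing a function by a multiple of a distance is a classical device [12]. Our contribution is the function (14) and its use in place of the two stages.

## II. Near-Potential Games

A game $\Gamma$ has agents $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, a finite action set $\mathcal A$, and utilities $u_i:\mathcal A^N\to\mathbb R$. We identify actions with the vertices of the simplex $\Delta\mathcal A$. Functions on $\mathcal A^N$ are extended multilinearly to the compact set $X=(\Delta\mathcal A)^N$ of mixed profiles. Norms are Euclidean, so the diameter of $X$ is at most $D:=\sqrt{2N}\le N$.

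**Definition 1 (Near-Potential Games)** *The game $\Gamma$ is $\delta$-near-potential, with potential $u:\mathcal A^N\to\mathbb R$, if for all $i\in\mathcal N$, $a\in\mathcal A^N$ and $a_i'\in\mathcal A$,*

$$\big|[u_i(a_i',a_{-i})-u_i(a)]-[u(a_i',a_{-i})-u(a)]\big|\le\delta. \tag{1}$$

In the terminology of [3], [8], this says that $\Gamma$ has maximum pairwise difference at most $\delta$ from a potential game with potential $u$. Taking expectations shows that (1) also holds for mixed profiles. Throughout, $\Gamma$ is such a game, and $L>0$ is a Lipschitz constant of $u$ on $X$.

## III. Decentralized Fictitious Play

At time $t$, agent $i$ hears from its neighbors $\mathcal N_{i,t}=\{l:(i,l)\in\mathcal E_t\}$ in a network $(\mathcal N,\mathcal E_t)$. It stores its own empirical frequency $f_{i,t}$ and a belief $\upsilon^i_{j,t}\in\Delta\mathcal A$ about each $f_{j,t}$, with $\upsilon^i_{i,t}=f_{i,t}$. Initial values and tie-breaking are arbitrary.

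**Algorithm 1 (DFP)** For $t=1,2,\dots$, each agent $i$ acts, updates its frequency, and averages:

$$a_{i,t}\in\arg\max_{a_i\in\mathcal A}u_i(a_i,\upsilon^i_{-i,t-1}), \tag{2}$$

$$f_{i,t}=f_{i,t-1}+\tfrac1t\,(a_{i,t}-f_{i,t-1}), \tag{3}$$

$$\upsilon^i_{j,t}=w^i_{jj,t}\,f_{j,t}+\sum_{l\ne j}w^i_{jl,t}\,\upsilon^l_{j,t-1}\qquad(j\ne i). \tag{4}$$

The right side of (4) averages the values held just before the exchange. Nothing below changes if agent $j$ sends $f_{j,t-1}$ instead of $f_{j,t}$. By (3), the joint frequency $f_t\in X$ satisfies

$$\|f_{t+1}-f_t\|\le D/(t+1). \tag{5}$$

## IV. Convergence of DFP in Near-Potential Games

### A. Preliminaries

**Definition 2 (Approximate Nash Equilibrium)** *Let $r_i(\sigma)=\max_{a_i}u_i(a_i,\sigma_{-i})-u_i(\sigma)\ge0$ and $r=\max_i r_i$. The set of $\alpha$-Nash equilibria is $\Sigma_\alpha=\{\sigma\in X:r(\sigma)\le\alpha\}$.*

The function $r$ is continuous, and $\Sigma_0$ is the set of NE. Let $\Omega$ be the nonempty set of limit points of $\{f_t\}$. For $V:X\to\mathbb R$, we write

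$$\dot V_t:=(t+1)\big(V(f_{t+1})-V(f_t)\big). \tag{6}$$

### B. Convergence Analysis

Our assumptions are those of [8], with the same numbering.

**Assumption 1** *Let $\mathcal E_\infty$ consist of the edges that occur infinitely often. It contains a path from each agent to every other agent. Moreover, for some integer $T_B$, each edge of $\mathcal E_\infty$ occurs in every $T_B$ consecutive steps.*

**Assumption 2** *There is $\eta\in(0,1)$ such that, for all $t$ and $j\ne i$, the weights $w^i_{jl,t}$ are at least $\eta$ for $l\in\mathcal N_{i,t}\cup\{i\}$, vanish for other $l$, and sum to one over $l$.*

The remaining requirement of [8], $w^i_{ii,t}=1$, is our convention $\upsilon^i_{i,t}=f_{i,t}$. We first show that the beliefs become correct.

**Lemma 1** *Under Assumptions 1–2, $\|\upsilon^i_{j,t}-f_{j,t}\|\to0$ for all $i,j$.*

*Proof:* Fix $j$. Put $e^i_t=\|\upsilon^i_{j,t}-f_{j,t}\|$, $E_i=\limsup_t e^i_t$ and $E=\max_iE_i<\infty$. Note that $E_j=0$. For $i\ne j$, (4) and (5) give $e^i_t\le\sum_l w^i_{jl,t}e^l_{t-1}+o(1)$. Every error is at most $E+o(1)$, so

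$$E-e^i_t\ge\eta\,(E-e^l_{t-1})-o(1)\qquad\text{for } l\in\mathcal N_{i,t}\cup\{i\}. \tag{7}$$

Let $(i,l)\in\mathcal E_\infty$. For each large $t$, this edge occurs at some time $s\in(t-T_B,t]$. Apply (7) with $l$ at time $s$, and with $i$ in place of $l$ at times $s+1,\dots,t$. Letting $t\to\infty$ gives $E-E_i\ge\eta^{T_B}(E-E_l)$. Hence $E_i=E$ implies $E_l=E$. Following a path from a maximizing agent to $j$ yields $E=E_j=0$. ■

**Lemma 2** *Under Assumptions 1–2,*

$$\dot u_t\ge r(f_t)-N\delta-o(1). \tag{8}$$

*Proof:* By (3) and multilinearity,

$$\dot u_t=\sum_i\big[u(a_{i,t+1},f_{-i,t})-u(f_t)\big]+O(1/t).$$

By (1), the $i$th term is at least $u_i(a_{i,t+1},f_{-i,t})-u_i(f_t)-\delta$. By (2), Lemma 1 and uniform continuity of $u_i$, the action $a_{i,t+1}$ is optimal against $f_{-i,t}$ up to $o(1)$. So the $i$th term is at least $r_i(f_t)-\delta-o(1)$. Finally, $\sum_i r_i\ge r$. ■

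Call a continuous function $V:X\to\mathbb R$ *ascending* if $\liminf\dot V_t>0$ along every subsequence on which $f_t$ converges to a point outside $\Sigma_{N\delta}$. By Lemma 2, the potential $u$ is ascending.

**Lemma 3** *If $V$ is ascending, then $V(\Omega)$ is a compact interval and $V(\Omega)=V(\Omega\cap\Sigma_{N\delta})$.*

*Proof:* Let $y_t=V(f_t)$ and $I=[\liminf y_t,\limsup y_t]$. Since $V(\Omega)\subseteq I$, it suffices to show that each $c\in I$ lies in $V(\Omega\cap\Sigma_{N\delta})$. We claim that for each $\kappa>0$ there are infinitely many $t$ with

$$|y_t-c|<\kappa\quad\text{and}\quad\dot V_t<\kappa. \tag{9}$$

If $I=\{c\}$ and the claim fails, then $y_{t+1}-y_t\ge\kappa/(t+1)$ for all large $t$, which is impossible for a bounded sequence. If $I\ne\{c\}$, take $c'$ in the interior of $I$ with $|c'-c|<\kappa$. Then $y_t\ge c'>y_{t+1}$ infinitely often. Along these times $\dot V_t<0$, and $y_t\to c'$ because $y_{t+1}-y_t\to0$ by (5) and uniform continuity. This proves the claim.

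Letting $\kappa\to0$ and using compactness, we obtain a subsequence along which $f_t\to x$, with $V(x)=c$ and $\limsup\dot V_t\le0$. Since $V$ is ascending, $x\in\Sigma_{N\delta}$. ■

**Assumption 3** *The set $\Sigma_0$ of Nash equilibria is finite and nonempty.*

Let $d^*$ be the least distance between distinct equilibria, with $d^*=\infty$ if there is only one. Define the nondecreasing function

$$q(\alpha)=\max_{\sigma\in\Sigma_\alpha}\ \min_{\tau\in\Sigma_0}\|\sigma-\tau\|, \tag{10}$$

and, for $\epsilon>0$, the radius

$$R(\epsilon)=\frac{2DL\,q(N\delta)}{\epsilon}+q(N\delta+\epsilon). \tag{11}$$

**Theorem 1** *Let Assumptions 1–3 hold, and let $\bar\epsilon>0$ satisfy*

$$R(\bar\epsilon)+q(N\delta+\bar\epsilon)<d^*. \tag{12}$$

*Then there is a single equilibrium $\sigma^*$ such that*

$$\limsup_{t\to\infty}\|f_t-\sigma^*\|\le R(\epsilon)\qquad\text{for all }0<\epsilon\le\bar\epsilon. \tag{13}$$

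*Proof:* By Lemma 3, the maximum of $u$ over $\Omega$ is attained at some $z\in\Omega\cap\Sigma_{N\delta}$. Let $\sigma^*$ be an equilibrium nearest to $z$, so that $\|z-\sigma^*\|\le q(N\delta)$.

It suffices to treat $\epsilon\le\bar\epsilon$ with $R(\epsilon)\le R(\bar\epsilon)$, since the other cases follow from the case $\epsilon=\bar\epsilon$. Put $b=2DL\,q(N\delta)/\epsilon$. As $q$ is nondecreasing, (12) gives $b+2q(N\delta+\epsilon)<d^*$. Take any $\rho>q(N\delta+\epsilon)$ with $b<d^*-2\rho$. Writing $s_+=\max\{s,0\}$, define

$$\phi(x)=\min\big\{(\|x-\sigma^*\|-\rho)_+,\ d^*-2\rho\big\},\qquad V(x)=\frac D\epsilon\big(u(x)-u(z)\big)-\phi(x). \tag{14}$$

Each $x\in\Sigma_{N\delta+\epsilon}$ is at distance less than $\rho$ from a nearest equilibrium $\tau$. There are two cases:

- **(a)** $\tau=\sigma^*$. Then $\phi=0$ in a neighborhood of $x$.
- **(b)** $\tau\ne\sigma^*$. Then $\|x-\sigma^*\|>d^*-\rho$, so $\phi=d^*-2\rho$ in a neighborhood of $x$.

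*The function $V$ is ascending.* Let $f_t\to x\notin\Sigma_{N\delta}$ along a subsequence. If $x\in\Sigma_{N\delta+\epsilon}$, then $\phi$ is constant near $x$, so $\dot\phi_t=0$ eventually by (5). Thus (8) gives

$$\liminf\dot V_t\ge\tfrac D\epsilon\,(r(x)-N\delta)>0.$$

Otherwise $r(x)-N\delta>\epsilon$. Since $\phi$ is 1-Lipschitz, $\dot\phi_t\le D$ by (5), and so

$$\liminf\dot V_t\ge\tfrac D\epsilon\,(r(x)-N\delta)-D>0.$$

*Its values on $\Omega\cap\Sigma_{N\delta}$ leave a gap.* Let $x$ be in this set. In case (a), $\|x-z\|\le2q(N\delta)$, so $V(x)\ge-b$. In case (b), $u(x)\le u(z)$ gives $V(x)\le-(d^*-2\rho)<-b$.

By Lemma 3, these values make up the interval $V(\Omega)$, which contains $V(z)=0$. An interval cannot skip the gap, so $V\ge-b$ on all of $\Omega$. For every $x\in\Omega$ we have $u(x)\le u(z)$, and therefore

$$\phi(x)\le-V(x)\le b<d^*-2\rho.$$

By (14), this means $\|x-\sigma^*\|\le b+\rho$. Letting $\rho\downarrow q(N\delta+\epsilon)$ proves (13). ■

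It remains to express the result in the constants of [8].

**Assumption 4** *There are $\bar\alpha,\bar\delta>0$ with $N\delta<N\bar\delta<\bar\alpha/2$ and $q(\bar\alpha)<d^*/4$.*

In [8, (24)–(25)], the constant $\bar\epsilon>0$ is chosen together with a constant $C>0$ so that

$$N\delta+\bar\epsilon<\bar\alpha,\qquad q(N\delta+\bar\epsilon)<\frac{(\bar\alpha-N\delta)\,d^*}{CNL}. \tag{16}$$

**Corollary 1 (Theorem 1 of [8])** *Under Assumptions 1–4, there are $\bar\epsilon,C>0$ satisfying (16) and a single equilibrium $\sigma^*$ such that, for every $0<\epsilon\le\bar\epsilon$, the frequencies $f_t$ converge to the set*

$$\mathcal S^*=\Big\{\sigma\in X:\ \|\sigma-\sigma^*\|\le\frac{4q(N\delta)NL}{\epsilon}+q(N\delta+\epsilon)\Big\}. \tag{17}$$

*Moreover, this conclusion holds for every $\bar\epsilon$ that satisfies (16) with some $C\ge4$.*

*Proof:* Put $\epsilon_0=\bar\alpha-N\delta$. Suppose first that $4NL\,q(N\delta)\le\epsilon_0d^*$, as is the case whenever (16) holds with $C\ge4$. Since $D\le N$, the first term of $R(\epsilon_0)$ is at most $d^*/2$. Also $2q(\bar\alpha)<d^*/2$, so $\epsilon_0$ satisfies (12). The radius in (17) is at least $R(\epsilon)$. Theorem 1 therefore gives the conclusion for all $\epsilon\le\epsilon_0$, which proves the last assertion.

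In the remaining case $q(N\delta)>0$, so $\mathcal S^*=X$ for all small $\epsilon$. In both cases, then, the conclusion holds for some $\bar\epsilon\in(0,\epsilon_0)$. Any such $\bar\epsilon$ satisfies (16) when $C$ is small enough. ■

Because $C$ is free in the first assertion, the quantitative content lies in the second. Lemma 4 in the Appendix shows that it applies whenever $\delta$ is below a threshold $\bar\delta$, with $\bar\delta$ and $\bar\epsilon$ depending only on $\Gamma$. This is the form in which [3] states the result for FP. The paper [8] does not fix $C$ beyond a remark that $C<24$. Our second assertion covers $4\le C<24$ and all larger values. For $C<4$ we do not assert that every solution $\bar\epsilon$ of (16) works.

The first term of our radius has the factor $2\sqrt{2N}$ where (17) has $4N$. The choice of norm is not essential: Theorem 1 holds in any norm if $D$ bounds the diameter of $X$. With the estimate $D=2N$ used in [8], $R(\epsilon)$ is exactly the radius in (17), and $C\ge4$ becomes $C\ge8$.

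## V. Conclusion

We reproved the single-equilibrium bound of [8] for DFP in games that have finitely many equilibria and are sufficiently close to a potential game. Once a truncated distance is subtracted from the potential, both confinement near one equilibrium and the radius follow from the fact that the limit values form an interval. The dynamics enter this argument only through (5) and (8). It therefore also proves the corresponding bound of [3] for standard FP, where Lemma 1 is not needed.

## Appendix

**Lemma 4** *Let Assumption 3 hold and fix $C>0$. There are $\bar\alpha,\bar\delta,\bar\epsilon,\bar L>0$, depending only on $\Gamma$ and $C$, with the following property. If (1) holds with $\delta<\bar\delta$, then $u$ is $\bar L$-Lipschitz, Assumption 4 holds, and (16) holds for all $0<L\le\bar L$.*

*Proof:* If $\sigma_n\in\Sigma_{\alpha_n}$ and $\alpha_n\to0$, then every limit point of $\{\sigma_n\}$ lies in $\Sigma_0$, by continuity of $r$. Since $X$ is compact, $q(\alpha)\to0$ as $\alpha\to0$.

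For $\delta\le1$, (1) bounds the unilateral differences of $u$ by $B=1+2\max_{i,a}|u_i(a)|$. Changing one agent's strategy at a time gives $|u(\sigma)-u(\sigma')|\le B\|\sigma-\sigma'\|_1$. So we may take $\bar L=B\sqrt{N|\mathcal A|}$.

Choose $\bar\alpha>0$ with $q(\bar\alpha)<d^*/4$. Then choose $0<\bar\epsilon<\min\{1,\bar\alpha/2\}$ with $q(2\bar\epsilon)<\bar\alpha d^*/(2CN\bar L)$, and set $\bar\delta=\bar\epsilon/N$. For $\delta<\bar\delta$, Assumption 4 holds. Moreover $N\delta+\bar\epsilon<2\bar\epsilon<\bar\alpha$ and $\bar\alpha-N\delta>\bar\alpha/2$, which gives (16). ■

The restriction $L\le\bar L$ loses nothing, since a larger $L$ only enlarges the set (17).
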